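\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\T}{^{\top}}
\newcommand{\Dual}{\mathsf{DUAL}}
\newcommand{\Even}{\mathsf{EVEN}}
\newcommand{\Sink}{\mathsf{SINK}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{span}

\title{Quantum speedups with matrix-vector products\\ beyond transposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum algorithm that can multiply vectors by an unknown matrix can also multiply them by its transpose. We ask whether a total function can still have an exponential quantum speedup when classical algorithms are given the transpose as well. We show that the gap can be as large as the model allows. Over a finite field of odd order, $O(1)$ quantum queries decide whether an arbitrary $n\times n$ matrix is an orthogonal projector of even rank, whereas randomized algorithms need $\Omega(n)$ queries. A related total function gives the same gap over every finite field. For fields of odd order, we also determine, up to constant factors, the quantum and randomized complexities of all orthogonally invariant properties of orthogonal projectors; the parity of the rank accounts for the entire difference. Finally, over every finite field, we give a total function that has an exact quantum algorithm with $O(\log n)$ queries but requires $n-1$ deterministic queries.
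\end{abstract}

\section{Introduction}

Many algorithms of linear algebra touch their input matrix $M$ only by multiplying it with vectors. The number of products they need depends on whether both $Mx$ and $M\T y$ are available. Sun, Woodruff, Yang, and Zhang \cite{SWYZ19} showed that the difference can be dramatic: over $\mathbb F_2$, the column parities of an $n\times n$ matrix cost one product on one side and $\Omega(n)$ products on the other. The role of the transpose in numerical problems is studied in \cite{HHT26}. We call a classical algorithm \emph{two-sided} if it may use both kinds of products.

Childs, Hung, and Li \cite{CHL21} studied quantum matrix-vector queries over finite fields. They proved linear lower bounds for the trace, determinant, and rank, and for solving linear systems. (Childs \cite{Chi26} has since obtained linear or nearly linear bounds for several such problems over $\mathbb R$.) They also found exponential speedups, for column parities and for detecting identical columns. These speedups have a common origin: one quantum query to $M$ simulates a query to $M\T$, after which the algorithm is classical. Against two-sided algorithms, they disappear.

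This suggests the following question. \emph{For total functions, is a quantum matrix-vector algorithm essentially just a classical algorithm with access to the transpose?} The standard query model gives some reason to think so. There, the deterministic complexity of a total Boolean function is bounded by a polynomial in its quantum complexity \cite{BBC+01}, of degree four for bounded error \cite{ABK+21} and three for exact algorithms \cite{Mid04}.

Communication complexity points the other way. Gavinsky \cite{Gav26} recently found a total function with an exponential quantum communication advantage, and Le Gall \cite{LeG26} improved the gap to polylogarithmic versus $\Omega(N^{1-\epsilon})$ on $N$-bit inputs, for every fixed $\epsilon>0$. Those functions are built by attaching a table of certificates to a promise problem. We are not aware of an earlier superpolynomial separation for a total function against two-sided matrix-vector algorithms over a finite field.

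\paragraph{Contributions.}
We answer the question in the negative, using ordinary linear-algebraic properties. A matrix over $\Fq$ is an \emph{orthogonal projector} if $M=M\T=M^2$. For odd $q$, we prove the following (Theorem~\ref{thm:even}).
\begin{itemize}
\item One quantum query determines the parity of the rank of an orthogonal projector with certainty.
\item With no promise on $M$, a one-query quantum algorithm always accepts orthogonal projectors of even rank, and rejects every other matrix with probability at least $1/10$.
\item Two-sided randomized algorithms need $n/4-O(1)$ queries to solve either problem with bounded error.
\end{itemize}
Because $n$ classical queries read the whole matrix, this separation of $O(1)$ from $\Omega(n)$ is optimal up to constant factors. Theorem~\ref{thm:dual} gives the same separation over every finite field, including $\mathbb F_2$, for the problem of deciding whether one quadratic phase function is the Fourier transform of another.

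We then locate the limits of this effect, again for odd $q$. Distinguishing projectors of rank $r$ from those of rank $r+1$ takes one quantum query, but distinguishing rank $r$ from rank $r+2$ takes $\Omega(\min\{r,n-r\})$. Theorem~\ref{thm:class} gives tight bounds for every orthogonally invariant property of projectors. Similarly, given a symmetric matrix together with its inverse, one query decides whether the determinant is a square, while every other nonconstant Boolean property of the determinant (apart from the negation) needs $\Omega(n)$ queries (Theorem~\ref{thm:det}).

Finally, we show that the polynomial relation between exact quantum and deterministic complexity also fails. Detecting a universal sink takes at most $6\lceil\log_2n\rceil$ exact quantum queries, but at least $n-1$ two-sided deterministic queries (Theorem~\ref{thm:sink}). This last problem is easy for randomized algorithms. Table~\ref{tab:main} collects our bounds.

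\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{62mm}|llll|}
\hline
Problem & $q$ & Classical & Quantum & Theorem\\
\hline
Orthogonal projector of even rank (total) & odd & $\Theta(n)$ & $O(1)$ & \ref{thm:even}\\
Fourier duality of quadratic phases, $n$ even (total) & any & $\Theta(n)$ & $O(1)$ & \ref{thm:dual}\\
Universal sink (total) & any & $\Theta(n)$, determ. & $O(\log n)$, exact & \ref{thm:sink}\\
\hline
Orthogonal projector: rank $r$ or $r+1$ & odd & $\Theta(1+d)$ & $1$, exact & \ref{thm:even}, \ref{thm:class}\\
Orthogonal projector: rank $r$ or $r+2$ & odd & $\Theta(1+d)$ & $\Theta(1+d)$ & \ref{thm:class}\\
Is $\det S$ a square, given $S=S\T$ and $S^{-1}$ & odd & $\Theta(n)$ & $1$, exact & \ref{thm:det}\\
The same without symmetry & odd & $\Theta(n)$ & $\Theta(n)$ & \ref{thm:det}\\
\hline
\end{tabular}
\caption{Matrix-vector query complexities over $\Fq$, where $d=\min\{r,n-r\}$. Classical algorithms are two-sided. Bounds are for bounded error unless marked otherwise.}
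\label{tab:main}
\end{table}

Our one-query circuit is the Forrelation circuit of Aaronson and Ambainis \cite{Aar10,AA15}. Its exactness on a bent function and its dual was observed in \cite{DMM21,GS25}. Girish and Servedio \cite{GS25} deduced a separation for a promise problem with truth-table queries, and raised the low-degree case. The fact that a nondegenerate quadratic phase transforms into its dual times a Gauss sum is classical \cite{Wei64}. We use two further features of the quadratic case. The promise can be dropped, since the Forrelation value cannot be close to $1$ without being equal to $1$. Moreover, the Gauss sum is a global invariant that stays hidden from linearly many classical products, even with the inverse matrix. Our quantum lower bound for projectors symmetrizes onto a geometric progression, as in \cite{KNP07,vAG18,CHL21}, but it yields two Laurent polynomials in a Gauss sum, one for each parity of the rank.

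\paragraph{Open questions.}
\begin{itemize}
\item Is there a total function over a finite field whose \emph{exact} quantum complexity is superpolynomially smaller than its two-sided \emph{randomized} complexity?
\item Can a total function have constant exact quantum complexity and unbounded two-sided deterministic complexity?
\item Our one-query algorithms need only a vector-matrix-vector oracle. Do the same problems require $\Omega(n^2)$ classical queries to that weaker oracle?
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the models and recalls facts about quadratic forms. Section~\ref{sec:dual} treats dual forms and determinants, Section~\ref{sec:proj} treats projectors, and Section~\ref{sec:exact} gives the separation for exact algorithms.

\section{Preliminaries}\label{sec:prelim}

\subsection{Query models}

Let $\Fq$ have characteristic $p$, and put $e(z)=\exp(2\pi i\,\mathrm{Tr}_{\Fq/\mathbb F_p}(z)/p)$. The Fourier transform on $\Fq^n$ is $F\ket x=q^{-n/2}\sum_ye(x\T y)\ket y$.

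A quantum algorithm alternates arbitrary input-independent unitaries with queries $\ket{x,y}\mapsto\ket{x,y+Mx}$. One query implements either the \emph{phase query}
\[
\ket{x,w}\mapsto e(w\T Mx)\ket{x,w}
\]
or a query to $M\T$ \cite[Section~3]{CHL21}. Conjugating a query by $x\mapsto-x$ gives its inverse.

Each query of a two-sided classical algorithm returns $Mx$ or $M\T y$ for an adaptively chosen vector. \emph{All classical algorithms below are two-sided.} Bounded error means error at most $1/3$. A function is \emph{total} if it is defined on all matrices of the given size. All implied constants are absolute; in particular, they do not depend on $q$.

\subsection{The polynomial method}

We use the polynomial method \cite{BBC+01} in the following form.

\begin{lemma}\label{lem:poly}
As a function of $M$, the acceptance probability of a $t$-query quantum algorithm is a linear combination of indicators of events of the form $\{Mx_1=y_1,\dots,Mx_{2t}=y_{2t}\}$.
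\end{lemma}

Indeed, each matrix element of a query is zero or the indicator of an event $Mx=y$, so each amplitude has degree $t$ in these indicators.

\subsection{Quadratic forms and Gauss sums}

A matrix $A\in\Fq^{n\times n}$ defines the quadratic form $Q_A(x)=x\T Ax$. Its \emph{polar matrix} $C=A+A\T$ satisfies
\begin{equation}\label{eq:polar}
Q_A(x+z)=Q_A(x)+x\T Cz+Q_A(z).
\end{equation}
The form is \emph{nondegenerate} if $C$ is invertible, which for even $q$ forces $n$ to be even. For a form $Q$ on an $m$-dimensional space, let
\[
\gamma(Q)=q^{-m/2}\sum_xe(Q(x)).
\]
This quantity is invariant under isometries and multiplicative under orthogonal direct sums. For odd $q$, let $\chi$ be the quadratic character of $\Fq^\times$, and let $g=\sum_{x\in\Fq}e(x^2)$. We need three standard facts; see \cite[Chapters~5 and~6]{LN97} and \cite[Chapters~7 and~11]{Tay92}.

\begin{enumerate}
\item[(F1)] Let $q$ be odd. Then $g^2=\chi(-1)q$, and every symmetric matrix is congruent to a diagonal one. For $m\ge1$, the invertible symmetric $m\times m$ matrices $S$ form two congruence classes, distinguished by $\chi(\det S)$, and $\sum_xe(x\T Sx)=\chi(\det S)g^m$.
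\item[(F2)] For any $q$ and $k\ge 1$, the nondegenerate quadratic forms on $\Fq^{2k}$ form two isometry classes, with $\gamma=\pm1$. Their isometry groups have orders $2q^{k(k-1)}(q^k\mp1)\prod_{i=1}^{k-1}(q^{2i}-1)$.
\item[(F3)] (Witt's theorem.) Let $q$ be odd, and let $V$ carry a nondegenerate symmetric bilinear form. Every injective, form-preserving linear map from a subspace of $V$ into $V$ extends to an isometry of $V$.
\end{enumerate}

\begin{lemma}\label{lem:gauss}
Let $Q$ be a quadratic form on $\Fq^m$, where $m\ge1$.
\begin{enumerate}
\item[(a)] If $Q$ is nondegenerate, then $|\gamma(Q)|=1$. If $Q\ne0$, then $|\E_xe(Q(x))|\le q^{-1/2}$.
\item[(b)] If $Q$ is uniformly random among nondegenerate forms, then $|\E\gamma(Q)|\le q^{-m/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:polar}, $|\E_xe(Q(x))|^2=q^{-m}\sum_{z\in\ker C}e(Q(z))$. This equals $q^{-m}$ if $C$ is invertible, and is at most $1/q$ if $C\ne0$. If $C=0$ and $Q\ne0$, then $q$ is even and $Q$ is the square of a nonzero linear form, so $\E_xe(Q(x))=0$. This proves (a).

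If $m=2k$, then by (F2) the classes with $\gamma=1$ and $\gamma=-1$ have sizes in the ratio $(q^k+1):(q^k-1)$, so $\E\gamma=q^{-k}$. If $m$ is odd, then $q$ is odd, and by (F1) multiplying $Q$ by a nonsquare negates $\gamma$. Hence $\E\gamma=0$.
\end{proof}

\section{Quadratic forms and their duals}\label{sec:dual}

In this section, we separate $O(1)$ quantum queries from $\Omega(n)$ classical queries over an arbitrary finite field. The input is a $2n\times n$ matrix, written $(A;B)$, whose upper and lower blocks are $A,B\in\Fq^{n\times n}$.

\subsection{A one-query test}

Let $\ket{\psi_A}=q^{-n/2}\sum_xe(Q_A(x))\ket x$, and define
\[
\Phi(A,B)=\bra{\psi_{-B}}F\ket{\psi_A}=q^{-3n/2}\sum_{x,y}e\bigl(Q_A(x)+x\T y+Q_B(y)\bigr).
\]
Call $(A,B)$ a \emph{dual pair} if $C=A+A\T$ is invertible and $Q_B(Cz)=Q_A(z)$ for all $z$. The next lemma combines the Fourier transform formula for quadratic phases \cite{Wei64} with an instance of the familiar gap in overlaps of stabilizer states (see, e.g., \cite{AG04}).

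\begin{lemma}\label{lem:gap}
If $(A,B)$ is a dual pair, then $\Phi(A,B)=\gamma(Q_A)$. Otherwise, $|\Phi(A,B)|\le q^{-1/2}$.
\end{lemma}

\begin{proof}
If $C$ is invertible, substitute $y=Cz$ and use \eqref{eq:polar} to obtain
\[
\Phi(A,B)=\gamma(Q_A)\,\E_ze\bigl(Q_B(Cz)-Q_A(z)\bigr).
\]
Both claims then follow from Lemma~\ref{lem:gauss}(a).

Now suppose that $Cv=0$ with $v\ne0$, and let $a(y)=\bra yF\ket{\psi_A}$. Shifting the summation variable by $\lambda v$ gives $a(y)=e(\lambda^2Q_A(v)+\lambda v\T y)\,a(y)$ for all $\lambda\in\Fq$. If $a(y)$ and $a(y')$ are both nonzero, it follows that $e(\lambda v\T(y-y'))=1$ for all $\lambda$, so $v\T y=v\T y'$. Thus $F\ket{\psi_A}$ is supported on an affine hyperplane. The restriction of $\ket{\psi_{-B}}$ to that hyperplane has norm $q^{-1/2}$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:test}
For any fixed $\omega\in\mathbb C$ with $|\omega|=1$, there is a quantum algorithm that makes one query to $(A;B)$ and accepts with probability $\frac12(1+\mathrm{Re}(\bar\omega\,\Phi(A,B)))$. If $A$ and $B$ are known linear combinations of $I$ and a matrix $M$, one query to $M$ suffices instead.
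\end{lemma}

\begin{proof}
Prepare the uniform superposition over $\ket{b,x}$ with $b\in\{0,1\}$ and $x\in\Fq^n$. Compute $w=(x;0)$ if $b=0$ and $w=(0;-x)$ if $b=1$, make a phase query, and uncompute $w$. The state is now
\[
\tfrac1{\sqrt2}\bigl(\ket0\ket{\psi_A}+\ket1\ket{\psi_{-B}}\bigr).
\]
Apply $\bar\omega F$ to the second register if $b=0$. Then measure the first register in the Hadamard basis, and accept on outcome $\ket+$. This has the stated probability. For the second claim, the same state is obtained by taking $w$ to be a multiple of $x$ depending on $b$, and applying a known phase.
\end{proof}

\subsection{Classical lower bound}

Assume that $n$ is even or $q$ is odd. By (F1) and (F2), $\gamma$ takes exactly two values on nondegenerate forms in $n$ variables, and they are negatives of each other.

Choose $A$ uniformly among the matrices for which $C=A+A\T$ is invertible. We give the classical algorithm a more powerful oracle. In a \emph{strong query}, it either names a vector $z$, or names a vector $y$ and thereby selects $z=C^{-1}y$. In both cases it receives $z$, $Az$, and $A\T z$.

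\begin{lemma}\label{lem:strong}
A randomized algorithm making $k$ strong queries outputs $\gamma(Q_A)$ with probability at most $\frac12+\frac12q^{k-n/2}$.
\end{lemma}

\begin{proof}
We may assume that the algorithm is deterministic and that $2k<n$. Since $Cz=Az+A\T z$, the matrices producing a given transcript are exactly those for which $C$ is invertible and all $Az_i$ and $A\T z_i$ have the recorded values. Let $K$ be the span of the $z_i$. The transcript determines the functionals $z\T C$ for $z\in K$.

We first enlarge $K$ to a subspace on which the polar form is nondegenerate. Write $K=K_1\oplus K_0$, where $K_0$ is the radical of the polar form on $K$, and let $r_1,\dots,r_s$ be a basis of $K_0$. Since $C$ is invertible, the functionals $z\T C$ are independent as $z$ ranges over a basis of $K$. Using only the transcript, we can therefore choose $v_1,\dots,v_s$ with
\[
r_i\T Cv_j=\delta_{ij},\qquad z\T Cv_j=0\quad(z\in K_1).
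\]
The Gram matrix of a basis of $K_1$, followed by the $r_i$ and the $v_j$, has the form
\[
G_1\oplus\begin{pmatrix}0&I\\I&*\end{pmatrix}
\]
with $G_1$ invertible. So $K'=K+\Span\{v_j\}$ is nondegenerate and has dimension at most $2k$.

Extend the transcript by the strong queries $z=v_1,\dots,v_s$. The extended transcript determines the orthogonal complement $W$ of $K'$ with respect to $C$, which has dimension $m\ge n-2k$. Write the bilinear form $x\T Ay$ in a basis adapted to $K'\oplus W$. The transcript fixes three of the four blocks. The only constraint on the remaining $W\times W$ block $A'$ is that $A'+(A')\T$ be invertible. Hence $Q_{A'}$ is conditionally a uniformly random nondegenerate form.

Now $\gamma(Q_A)=\gamma(Q_A|_{K'})\gamma(Q_{A'})$, where the first factor is known and has modulus $1$. By Lemma~\ref{lem:gauss}(b), the conditional expectation of $\gamma(Q_A)$ has modulus at most $q^{k-n/2}$. Thus each of its two values has conditional probability at most $\frac12+\frac12q^{k-n/2}$.
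\end{proof}

For even $n$, define a total function on $\Fq^{2n\times n}$ by
\[
\Dual_n(A;B)=1\iff F\ket{\psi_A}=\ket{\psi_{-B}}.
\]
Equality here includes the global phase. Over $\mathbb F_2$, the function asks whether $(-1)^{y\T By}$ is the normalized Walsh--Hadamard transform of $(-1)^{x\T Ax}$.

\begin{theorem}\label{thm:dual}
Let $q$ be any prime power and let $n$ be even. There is a one-query quantum algorithm that accepts every $1$-input of $\Dual_n$ with certainty and rejects every $0$-input with probability at least $1/7$. Thus the bounded-error quantum complexity of $\Dual_n$ is $O(1)$. Its randomized complexity is at least $n/6-1$.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:test} with $\omega=1$. On $1$-inputs, $\Phi=1$. On $0$-inputs, Lemma~\ref{lem:gap} and (F2) give $\Phi=-1$ or $|\Phi|\le q^{-1/2}$, so the test rejects with probability at least $(1-2^{-1/2})/2>1/7$.

For the lower bound, choose $A$ as above and set $B=C^{-1}AC^{-1}$. Then $(A,B)$ is a dual pair, so $\Dual_n(A;B)=1$ exactly when $\gamma(Q_A)=1$. A product with $A$ or $A\T$ costs one strong query, and a product with $B$ or $B\T=C^{-1}A\T C^{-1}$ costs two. Hence a product with $(A;B)$ on either side costs at most three. By Lemma~\ref{lem:strong}, a bounded-error $t$-query algorithm has $q^{3t-n/2}\ge1/3$, which gives $t\ge n/6-1$.
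\end{proof}

\subsection{Determinants with access to the inverse}

Let $q$ be odd. Two symmetric matrices $A,B$ form a dual pair if and only if $4AB=I$. For an invertible symmetric matrix $S$, Lemma~\ref{lem:gap} and (F1) therefore give
\begin{equation}\label{eq:legendre}
\Phi(S/2,S^{-1}/2)=\omega_n\,\chi(\det S),\qquad\text{where }\omega_n=\bigl(\chi(2)g/\sqrt q\bigr)^n.
\end{equation}
The phase $\omega_n$ is known, so one query reveals $\chi(\det S)$. We show that this is all that can be learned cheaply about the determinant, and that symmetry is essential.

\begin{theorem}\label{thm:det}
Let $q$ be odd and let $h\colon\Fq^\times\to\{0,1\}$ be nonconstant. Consider computing $h(\det S)$ with queries to $(S;S^{-1})$, for invertible $S\in\Fq^{n\times n}$.
\begin{enumerate}
\item[(a)] If $S$ is promised to be symmetric and $h(a)$ depends only on $\chi(a)$, then one quantum query suffices with no error, whereas randomized algorithms need at least $n/4-1$ queries.
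\item[(b)] For any other $h$, bounded-error quantum algorithms need at least $n/8$ queries, even for symmetric $S$.
\item[(c)] Without the symmetry promise, they need at least $n/4$ queries for every $h$.
\end{enumerate}
\end{theorem}

\begin{proof}
The algorithm in (a) is Lemma~\ref{lem:test} with $\omega=\omega_n$. For the classical bound, take $S=C$ in Lemma~\ref{lem:strong}. Then $\gamma(Q_A)=\omega_n\chi(\det S)$, and each query costs at most two strong queries.

For (b) and (c), each event in Lemma~\ref{lem:poly} can be written as $\{Su_i=v_i\text{ for }i=1,\dots,4t\}$. It suffices to find $a,a'$ with $h(a)\ne h(a')$ such that every such event is equally likely for a uniformly random input of determinant $a$ and one of determinant $a'$.

For (c), take any $a,a'$ with $h(a)\neq h(a')$, and suppose that $4t<n$. Some matrix $T$ of determinant $a'/a$ fixes all the $u_i$. The map $S\mapsto ST$ is a bijection between the two input sets, and it preserves the event.

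For (b), we can take $a'=c^2a$ for some $c\in\Fq^\times$. Suppose that $8t<n$. The spaces $\{v_i\}^\perp$ and $\{u_i\}^\perp$ both have dimension greater than $n/2$, so they contain vectors $\alpha$ and $\beta$, respectively, with $\beta\T\alpha=1$. Then $T=I+(c-1)\alpha\beta\T$ satisfies $Tu_i=u_i$, $T\T v_i=v_i$, and $\det T=c$. The required bijection is $S\mapsto T\T ST$.
\end{proof}

\section{Orthogonal projectors}\label{sec:proj}

In this section, $q$ is odd and the input is a single $n\times n$ matrix. We equip $V=\Fq^n$ with the form $x\T y$, and ``projector'' always means orthogonal projector.

A projector $P$ is determined by its image $W$, which is a nondegenerate subspace, and its kernel is $W^\perp$. The \emph{type} of $P$ is $\tau=(r,\varepsilon)$, where $r=\dim W$ and $\varepsilon$ is the quadratic character of the determinant of a Gram matrix of $W$ (with $\varepsilon=1$ if $r=0$). By (F1) and (F3), the types are the orbits of projectors under conjugation by orthogonal matrices. For $1\le r\le n-1$ both signs occur, since the orthogonal sum of spaces of dimensions $r$ and $n-r$ with equal signs is isometric to $V$. We call $\min\{r,n-r\}$ the \emph{depth} of $\tau$.

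\subsection{The parity of the rank}

Define the total function $\Even_n$ on $\Fq^{n\times n}$ by $\Even_n(M)=1$ if and only if $M$ is a projector of even rank.

\begin{lemma}\label{lem:parity}
One quantum query determines the parity of the rank of a projector with certainty. Furthermore, a one-query quantum algorithm accepts every $1$-input of $\Even_n$ with certainty and rejects every $0$-input with probability at least $1/10$.
\end{lemma}

\begin{proof}
Fix a nonsquare $c\in\Fq$, and run the test of Lemma~\ref{lem:test} with $\omega=\omega_n$ and
\[
A=\tfrac12\bigl(I+(c-1)M\bigr),\qquad B=\tfrac12\bigl(I+(c^{-1}-1)M\bigr).
\]
We have $4AB=I+c^{-1}(c-1)^2(M-M^2)$. Hence for symmetric $M$, the pair is dual if and only if $M^2=M$. If $M$ is a projector of rank $r$, then $\det(2A)=c^r$, and \eqref{eq:legendre} gives $\Phi=(-1)^r\omega_n$. The test then accepts with probability $1$ for even $r$ and $0$ for odd $r$. If $M$ is symmetric but is not a projector, Lemma~\ref{lem:gap} shows that the test rejects with probability at least $(1-3^{-1/2})/2>1/5$.

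A second test checks symmetry. Choose $x,y$ uniformly at random, and make a phase query on $(\ket0\ket{x,y}+\ket1\ket{y,x})/\sqrt2$. Erase the vector registers and measure the first qubit in the Hadamard basis. The outcome $\ket+$ has probability
\[
\tfrac12\Bigl(1+\mathrm{Re}\E_{x,y}e\bigl(y\T(M-M\T)x\bigr)\Bigr)=\tfrac12\bigl(1+q^{-\rank(M-M\T)}\bigr),
\]
which is $1$ for symmetric $M$ and at most $2/3$ otherwise. Running one of the two tests, chosen by a fair coin, proves the second claim.
\end{proof}

The same idea applies whenever the input satisfies a known polynomial equation.

\begin{corollary}
Let $\mu\in\Fq[X]$ be a known polynomial of degree $k\ge1$, and let $M$ be symmetric with $\mu(M)=0$. Then $4(k-1)$ quantum queries determine, with certainty, the parities of the multiplicities of all irreducible factors of the characteristic polynomial of $M$.
\end{corollary}

\begin{proof}
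Let $\pi_1,\dots,\pi_s$ be the distinct monic irreducible factors of $\mu$, so that the characteristic polynomial is $\prod_j\pi_j^{m_j}$ with $m_j\ge0$. For $b\in\{0,1\}^s$, use the Chinese remainder theorem to choose a unit $h_b$ modulo $\mu$ that is a nonsquare modulo $\pi_j$ exactly when $b_j=1$. The determinant of $h_b(M)$ is the product of the norms of these residues, raised to the powers $m_j$. The norm map of finite fields sends nonsquares to nonsquares, so $\chi(\det h_b(M))=(-1)^{\sum_jb_jm_j}$.

Start from the uniform superposition over $\ket{b,x}$. On the second register, apply the phase $e(x\T h_b(M)x/2)$, then $F$, and then the phase $e(x\T h_b(M)^{-1}x/2)$. Both matrices are polynomials in $M$ of degree less than $k$, so each phase costs $2(k-1)$ queries to compute and uncompute $Mx,\dots,M^{k-1}x$. By \eqref{eq:legendre}, the second register returns to its initial state with the phase $\omega_n(-1)^{\sum_jb_jm_j}$. A Hadamard transform on $b$ reveals all the parities, as in \cite{BV97}.
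\end{proof}

\subsection{Classical lower bound}

For a projector $P$, the equations $Px_i=y_i$ are equivalent to
\begin{equation}\label{eq:event}
K_+\subseteq\im P\ \text{ and }\ K_-\subseteq\ker P,\qquad\text{where } K_+=\Span\{y_i\},\quad K_-=\Span\{x_i-y_i\}.
\end{equation}
No projector satisfies \eqref{eq:event} unless $K_+\perp K_-$ and $K_+\cap K_-=0$. We call pairs with these two properties \emph{admissible}. For spaces $K,W$ with symmetric bilinear forms, let $N(K,W)$ be the number of injective form-preserving linear maps $K\to W$. The form on $K$ may be degenerate.

\begin{lemma}\label{lem:witt}
Let $(K_+,K_-)$ be admissible, and let $W$ be the image of a projector $P_0$ of type $\tau$. A uniformly random projector of type $\tau$ satisfies \eqref{eq:event} with probability
\[
\frac{N(K_+,W)\,N(K_-,W^\perp)}{N(K_+\oplus K_-,V)}.
\]
\end{lemma}

\begin{proof}
Write the random projector as $O\T P_0O$ with $O$ a uniformly random orthogonal matrix. The event says that $OK_+\subseteq W$ and $OK_-\subseteq W^\perp$. By (F3), the restriction of $O$ to $K_+\oplus K_-$ is uniform among the maps counted by the denominator. The numerator counts those that satisfy the two containments.
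\end{proof}

\begin{lemma}\label{lem:count}
If $W$ is nondegenerate of dimension $r$ and $k=\dim K\le r/2-2$, then
\[
N(K,W)=q^{rk-k(k+1)/2}(1+\eta),\qquad\text{where }|\eta|\le\tfrac12\text{ and }\eta=O(q^{k-r/2}).
\]
\end{lemma}

\begin{proof}
Choose the images of a basis of $K$ one at a time. Given independent $w_1,\dots,w_i\in W$, the next image $w$ must lie outside their span and satisfy prescribed equations $w\T w=b$ and $w_j\T w=a_j$. The number of solutions of these equations is
\[
q^{-i-1}\sum_{\lambda\in\Fq}\sum_{\nu\in\Fq^i}\sum_{w\in W}e\Bigl(\lambda(w\T w-b)+\sum_j\nu_j(w_j\T w-a_j)\Bigr).
\]
For $\lambda=0$, only $\nu=0$ contributes, giving $q^{r-i-1}$. For $\lambda\ne0$, completing the square shows that the sum over $w$ has modulus $q^{r/2}$. At most $q^i\le q^{r/2}$ solutions lie in the span. So the number of choices is $q^{r-i-1}(1+\eta_i)$ with $|\eta_i|\le2q^{i+1-r/2}$. These error bounds sum over $0\le i<k$ to at most $3q^{k-r/2}\le1/3$, and the claim follows by multiplying.
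\end{proof}

\begin{lemma}\label{lem:classical}
Let $\tau,\tau'$ be types of depth at least $d$, and let $t\le d/2-2$. The acceptance probabilities of a $t$-query randomized algorithm on uniformly random projectors of types $\tau$ and $\tau'$ differ by $O(q^{t-d/2})$.
\end{lemma}

\begin{proof}
Put $\delta=q^{t-d/2}$. We may assume that the algorithm is deterministic and, since $P$ is symmetric, that it only asks for products $Px$. Each transcript defines a pair $(K_+,K_-)$ as in \eqref{eq:event}. A query in $K_+\oplus K_-$ has a known answer, and $2t<n$. So we may also assume that there are exactly $t$ queries, each outside the current space $K_+\oplus K_-$.

Consider an admissible transcript with $\dim K_+=a$ and $\dim K_-=b$. We have $a,b\le t$ and $n\ge2d$, so Lemma~\ref{lem:count} applies to all three counts in Lemma~\ref{lem:witt}. For a type of rank $r$ and depth at least $d$, the transcript therefore has probability
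\begin{equation}\label{eq:transcript}
q^{ab-(n-r)a-rb}\,(1+O(\delta)),
\end{equation}
where the last factor lies between two positive absolute constants.

Call a transcript of length $k$ \emph{balanced} if it is admissible and $a=b=k$. After such a transcript, the answer $y$ to the next query $x$ destroys balance only if $y\in K_+$ or $x-y\in K_-$. There are at most $2q^k$ such answers. Each leads to dimensions $(k,k+1)$ or $(k+1,k)$, because $x\notin K_+\oplus K_-$. By \eqref{eq:transcript}, each has conditional probability $O(q^{k-d})$. Summing over $k<t$, the final transcript is balanced except with probability $O(q^{2t-d})=O(\delta)$.

Every balanced final transcript has probability $q^{t^2-nt}(1+O(\delta))$ under both types. Hence the two transcript distributions have total variation distance $O(\delta)$.
\end{proof}

Applying Lemma~\ref{lem:classical} to ranks $\lfloor n/2\rfloor$ and $\lfloor n/2\rfloor+1$, and combining it with Lemma~\ref{lem:parity}, gives our main separation.

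\begin{theorem}\label{thm:even}
Let $q$ be odd. The total function $\Even_n$ has a one-query quantum algorithm with one-sided error at most $9/10$, and hence has bounded-error quantum complexity $O(1)$. On inputs promised to be projectors, one quantum query computes it exactly. Its randomized complexity is at least $n/4-O(1)$, even under this promise.
\end{theorem}

\subsection{Quantum lower bound and classification}

We now show that at large depth, the parity of the rank is the only information about the type that a few quantum queries can reveal. For a type $\tau=(r,\varepsilon)$ with image $W$, we use the variable
\[
u(\tau)=\sum_{w\in W}e(w\T w)=\varepsilon g^r.
\]
Fix a $t$-query quantum algorithm, and let $p(\tau)$ be its acceptance probability on a uniformly random projector of type $\tau$.

\begin{lemma}\label{lem:symm}
There are Laurent polynomials $L_0,L_1$, with complex coefficients and exponents between $-4t$ and $4t$, such that $p(\tau)=L_{r\bmod2}(u(\tau))$ for every type $\tau=(r,\varepsilon)$.
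\end{lemma}

\begin{proof}
Fix the parity of $r$ and write $u=u(\tau)$. We claim that for a fixed $k$-dimensional space $K$, the count $N(K,W)$ is a polynomial in $u$ of degree at most $2k$.

Let $G$ be a Gram matrix of $K$, and let $H(K,W)$ count all form-preserving linear maps $K\to W$, injective or not. Fourier inversion over symmetric $k\times k$ matrices $S$ gives
\[
H(K,W)=q^{-k(k+1)/2}\sum_Se(-\tr SG)\sum_{w_1,\dots,w_k\in W}e\Bigl(\sum_{i,j}S_{ij}w_i\T w_j\Bigr).
\]
If $S$ is congruent to $\mathrm{diag}(s_1,\dots,s_\ell,0,\dots,0)$ with all $s_i\ne0$, then by (F1) the inner sum is
\[
q^{r(k-\ell)}\chi(s_1\cdots s_\ell)^ru^\ell.
\]
Since $q^r=\chi(-1)^ru^2$, this equals $\pm u^{2k-\ell}$, with a sign that depends only on $S$ and the parity of $r$. So $H(K,W)$ is a polynomial in $u$ of degree at most $2k$. The kernel of a form-preserving map lies in the radical of $K$, so $H(K,W)=\sum_RN(K/R,W)$, where $R$ ranges over the subspaces of the radical. The claim follows by induction on $k$.

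The Gauss sum of $W^\perp$ is $g^n/u$, and its dimension $n-r$ also has fixed parity. Thus $N(K,W^\perp)$ is a polynomial in $1/u$ of degree at most $2k$. The events of Lemma~\ref{lem:poly} have $\dim K_\pm\le2t$, and the denominator in Lemma~\ref{lem:witt} does not depend on $\tau$. This proves the lemma.
\end{proof}

Next we show that a Laurent polynomial that is bounded on a long geometric progression is nearly constant in the middle of it.

\begin{lemma}\label{lem:laurent}
Let $L(z)=\sum_{|j|\le D}c_jz^j$, let $u\in\mathbb C\setminus\{0\}$, let $q\ge3$, and let $s\ge1$ be an integer. If $|L(q^iu)|\le1$ for all integers $|i|\le2D+s$, then $|L(u)-c_0|\le20/(q^s-1)$.
\end{lemma}

\begin{proof}
Fix $1\le\ell\le D$, and consider the interpolation polynomial
\[
\Lambda(X)=\prod_{|j|\le D,\ j\ne\ell}\frac{X-q^j}{q^\ell-q^j}=\sum_{i=0}^{2D}\lambda_iX^i.
\]
It isolates one term of $L$, since $\sum_i\lambda_iL(q^iz)=\sum_jc_jz^j\Lambda(q^j)=c_\ell z^\ell$. Its coefficients satisfy
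\[
\sum_i|\lambda_i|\le\prod_{|j|\le D,\ j\ne\ell}\frac{1+q^j}{|q^\ell-q^j|}\le\prod_{a\ge1}\Bigl(\frac{1+q^{-a}}{1-q^{-a}}\Bigr)^2\le\exp(9/4)<10.
\]
The second inequality uses $1\le q^\ell$, and the third uses $\ln\frac{1+x}{1-x}\le\frac94x$ for $0\le x\le\frac13$. Taking $z=q^su$ gives $|c_\ell u^\ell|\le10q^{-s\ell}$. The same argument for $L(1/z)$ at the point $1/u$ gives $|c_{-\ell}u^{-\ell}|\le10q^{-s\ell}$. Summing over $\ell$ finishes the proof.
\end{proof}

Let $f$ be a nonconstant Boolean function defined on a set of types, viewed as a promise problem on projectors. Let $d_{\rm R}(f)$ be the largest $d$ for which $f$ takes different values on two types of depth at least $d$. Define $d_{\rm Q}(f)$ in the same way, but require the two ranks to have the same parity, and set $d_{\rm Q}(f)=0$ if there is no such pair.

\begin{theorem}\label{thm:class}
Let $q$ be odd and let $f$ be as above. The bounded-error randomized and quantum complexities of $f$ are $\Theta(1+d_{\rm R}(f))$ and $\Theta(1+d_{\rm Q}(f))$, respectively.
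\end{theorem}

\begin{proof}
At least one query is needed because $f$ is nonconstant. Lemma~\ref{lem:classical} gives a randomized lower bound of $d_{\rm R}(f)/2-O(1)$.

For the quantum lower bound, consider a $t$-query algorithm and a type $\tau=(r,\varepsilon)$ of depth at least $16t+11$. For $|i|\le8t+5$, we have $1\le r+2i\le n-1$, so $(r+2i,\chi(-1)^i\varepsilon)$ is a type. Its Gauss sum is $q^iu(\tau)$. By Lemma~\ref{lem:symm}, $|L_{r\bmod2}(q^iu(\tau))|\le1$ for all these $i$. Lemma~\ref{lem:laurent}, with $D=4t$ and $s=5$, shows that $p(\tau)$ is within $20/242<1/12$ of the constant term of $L_{r\bmod2}$. Hence any two types of depth at least $16t+11$ whose ranks have equal parity are accepted with probabilities less than $1/6$ apart. If the algorithm computes $f$, then $d_{\rm Q}(f)\le16t+10$.

For the upper bounds, fix $k$ and query $k+4$ uniformly random vectors $x_i$. The vectors $Px_i$ are independent and uniform in $W$. Their span has dimension at least $\min\{r,k+1\}$ except with probability $q^{-3}$, by a union bound over the nonzero functionals on a fixed quotient of $W$ of that dimension. The same holds for the vectors $x_i-Px_i$ in $W^\perp$, with $n-r$ in place of $r$.

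Suppose that neither exception occurs, which has probability at least $25/27$. If one of the two spans has dimension at most $k$, then it is all of $W$ or all of $W^\perp$, respectively, and we know $P$. Otherwise, the depth exceeds $k$. For $k=d_{\rm R}(f)$, this fact determines the value of $f$. For $k=d_{\rm Q}(f)$, it does so together with the parity of the rank, which Lemma~\ref{lem:parity} supplies with one more query.
\end{proof}

For example, deciding whether the rank of a projector is divisible by $m$ takes one quantum query for $m=2$, and $\Theta(n)$ quantum queries for every fixed $m\ge3$ and large $n$.

\section{Exact algorithms}\label{sec:exact}

In this section, we separate exact quantum algorithms from deterministic algorithms over an arbitrary finite field. Let $e_1,\dots,e_n$ be the standard basis and let $\mathbf1$ be the all-ones vector. An index $i$ is a \emph{sink} of $M\in\Fq^{n\times n}$ if
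\[
M\T e_i=0\qquad\text{and}\qquad Me_i=\mathbf1-e_i.
\]
For an adjacency matrix, this describes a universal sink of the directed graph. There is at most one sink, and we set $\Sink_n(M)=1$ if there is one. The tournament version of this function was used by Chattopadhyay, Mande, and Sherif \cite{CMS20} to refute the log-approximate-rank conjecture.

\subsection{Quantum algorithm}

Define a tournament on $\{1,\dots,n\}$ as follows. For $i<j$, say that $i$ \emph{beats} $j$ if $M_{ij}=0$, and that $j$ beats $i$ otherwise. A sink beats every other index. To \emph{inspect} an index $w$, we read its row and column with two queries. This reveals whether $w$ is a sink and which indices beat it.

The standard random-pivot method for tournaments (see, e.g., \cite{MPS23}) finds a sink quickly, but its success probability after a fixed number of steps depends on the input. Exact amplitude amplification \cite{BHMT02} needs this probability to be known. We remove the dependence by aborting with a probability that makes the chance of success an affine function of the number of surviving candidates. The mean of that number is the same in every tournament with a sink.

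\begin{lemma}\label{lem:search}
For every $S\subseteq\{1,\dots,n\}$ and integer $k\ge0$, there is a randomized procedure with at most $k+1$ inspections that never accepts if $M$ has no sink, and accepts with probability exactly $2^k/(2^k+|S|)$ if $S$ contains a sink.
\end{lemma}

\begin{proof}
Reject if $S$ is empty. Otherwise let $s=|S|$, and inspect a uniformly random $w\in S$. If $k=0$, accept with probability $s/(s+1)$ when $w$ is a sink, and reject in all other cases. This gives probability $1/(1+s)$ when $S$ contains a sink.

Now let $k\ge1$ and $m=2^{k-1}$. If $w$ is a sink, accept with probability $2^k/(2^k+s)$ and otherwise reject. If $w$ is not a sink, let $S'$ be the set of elements of $S$ that beat $w$, and let $s'=|S'|$. With probability
\[
\frac{(m+s')(m+s-s')}{(m+s/2)^2},
\]
run the procedure for $(S',k-1)$; otherwise reject. This number lies in $[0,1]$ by the inequality of arithmetic and geometric means.

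Suppose that $S$ contains a sink. The claim is clear if $s=1$, so let $s\ge2$ and condition on $w$ not being the sink. Then the sink lies in $S'$. Each of the $\binom s2$ pairs in $S$ has one loser, and the sink never loses, so $\E s'=\binom s2/(s-1)=s/2$. By induction, the conditional acceptance probability is
\[
\E\Bigl[\frac{(m+s')(m+s-s')}{(m+s/2)^2}\cdot\frac m{m+s'}\Bigr]=\frac{m(m+s-\E s')}{(m+s/2)^2}=\frac{2^k}{2^k+s}.
\]
This is also the acceptance probability when $w$ is the sink.
\end{proof}

\begin{lemma}\label{lem:sinkupper}
For $n\ge2$, a quantum algorithm computes $\Sink_n$ exactly with $6\lceil\log_2n\rceil$ queries.
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:search} with $S=\{1,\dots,n\}$ and $k=\lceil\log_2n\rceil-1$. On $1$-inputs, the acceptance probability is a known number that is at least $1/3$. One more biased coin reduces it to exactly $1/4$.

Pad the procedure to exactly $k+1$ inspections and run it coherently, keeping all coins and answers. This gives a unitary $\mathcal A$ that uses $2\lceil\log_2n\rceil$ queries. One round of amplitude amplification \cite{BHMT02} uses $\mathcal A$ or $\mathcal A^{-1}$ three times in total, and changes the acceptance probability from $\sin^2\theta$ to $\sin^23\theta$. Here $\theta=\pi/6$ on $1$-inputs and $\theta=0$ on $0$-inputs, so the answer is always correct.
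\end{proof}

\subsection{Deterministic lower bound}

\begin{lemma}\label{lem:sinklower}
Every deterministic algorithm for $\Sink_n$ makes at least $n-1$ queries on some input.
\end{lemma}

\begin{proof}
Let $X$ and $Y$ be the spans of the vectors multiplied so far by $M$ and by $M\T$, respectively. The answers define linear maps $\alpha\colon X\to\Fq^n$ and $\beta\colon Y\to\Fq^n$. By extending bases of $X$ and $Y$, one sees that some matrix is consistent with the answers if and only if
\begin{equation}\label{eq:compat}
y\T\alpha(x)=\beta(y)\T x\qquad\text{for all }x\in X,\ y\in Y.
\end{equation}
An adversary maintains \eqref{eq:compat}, along with an initially empty set $Z$ of indices such that
\begin{enumerate}
\item[(i)] no nonzero vector in $X$ or in $Y$ vanishes on all of $Z$; and
\item[(ii)] $\alpha(x)_i=0$ and $\beta(y)_i=y\T(\mathbf1-e_i)$ for all $i\notin Z$, $x\in X$, and $y\in Y$.
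\end{enumerate}
Queries in the current spans are answered by linearity. Consider a query $Mx$ with $x\notin X$. The vectors of $X+\Span\{x\}$ that vanish on $Z$ form a space of dimension at most one, so adding at most one index to $Z$ restores (i). The adversary sets the coordinates of $\alpha(x)$ outside $Z$ as (ii) requires. It then chooses the coordinates in $Z$ to satisfy \eqref{eq:compat}. This is possible because, by (i), a basis of $Y$ remains independent when restricted to $Z$. Queries $M\T y$ are handled in the same way.

After at most $n-2$ queries, there are distinct indices $i,j\notin Z$. By (i), $e_i$ lies in neither $X$ nor $Y$. By (ii), setting $\alpha(e_i)=\mathbf1-e_i$ and $\beta(e_i)=0$ preserves \eqref{eq:compat}. So some consistent matrix $M$ has sink $i$.

Again by (i), there are vectors $a\in Y^\perp$ and $b\in X^\perp$ that agree outside $Z$ with $e_i$ and $e_j$, respectively. The matrix $M'=M+ab\T$ is also consistent with the answers. Since $b_i=0$, its $i$th column is still $\mathbf1-e_i$, so every row other than row $i$ is nonzero. Row $i$ is nonzero because $M'_{ij}=1$. Thus $M'$ has no sink, and the algorithm errs on $M$ or on $M'$.
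\end{proof}

Lemmas~\ref{lem:sinkupper} and~\ref{lem:sinklower} give the following.

\begin{theorem}\label{thm:sink}
Over every finite field and for every $n\ge2$, the total function $\Sink_n$ has exact quantum complexity at most $6\lceil\log_2n\rceil$ and two-sided deterministic complexity at least $n-1$.
\end{theorem}

\end{document}
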